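# Non-exchangeable random partitions without moment assumptions: microclustering criteria and limit laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Benedetto, Caron and Teh introduced a class of non-exchangeable random partitions in which each cluster grows sublinearly with the sample size. They obtained almost sure growth rates when the underlying Lévy measure has two finite moments. We treat arbitrary Lévy measures and, for a regularly varying base measure, give necessary and sufficient conditions. Almost sure growth rates exist if and only if the first moment is finite. This is also the exact condition for the largest cluster to be almost surely sublinear. Limit laws exist if and only if the Laplace exponent is regularly varying at zero. The ranked frequencies then have a Poisson–Dirichlet limit that does not depend on the base measure, and the growth rates carry Mittag-Leffler factors. We also characterize the power-law regime, find the order of the largest cluster, and derive consequences for random multigraphs.

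## 1. Introduction

In applications of clustering such as entity resolution, no cluster is expected to hold a positive fraction of the data. Let $(\Pi_n)_{n\ge1}$ be a random partition of $\mathbb N$. Write $m_{n,j}$ for the size of the $j$th cluster of $\Pi_n$ in order of appearance, $K_n$ for the number of clusters, $K_{n,r}$ for the number of clusters of size $r$, and $M_n=\max_j m_{n,j}$. Miller et al. [18] say that a model has the *microclustering property* if $M_n/n\to0$ in probability.

Di Benedetto, Caron and Teh [8] build a non-exchangeable partition from a completely random measure (CRM) with base measure $\alpha$ and Lévy measure $\rho$. They make three assumptions.

- **(A1)** $\rho$ has finite first and second moments.
- **(A2)** The tail of $\rho$ is regularly varying at zero with index $-\sigma\in[-1,0]$.
- **(A3)** $\alpha([0,t])$ is regularly varying at infinity with index $\xi>0$, and $\alpha$ has a continuous monotone density.

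Their main result [8, Corollaries 4 and 6] gives, almost surely and up to slowly varying factors, the rate $n^{1/(1+\xi)}$ for each fixed cluster and the rate $n^{(\sigma+\xi)/(1+\xi)}$ for $K_n$. It also gives the limits of $K_{n,r}/K_n$. It excludes heavy-tailed weights, including the stable process, and concerns fixed clusters rather than $M_n$. Our numbering and comparisons refer to the arXiv version of [8].

We determine exactly when these conclusions hold and what replaces them otherwise. Keeping only the regular variation of the base measure, we show the following.

- Almost sure growth rates exist, and $M_n/n\to0$ almost surely, exactly when $\rho$ has a finite first moment. Otherwise $\limsup M_n/n=1$ almost surely.
- The ranked frequencies, or the normalized size of the first cluster, have a limit law exactly when the Laplace exponent of $\rho$ is regularly varying at zero. We identify all the limits. The microclustering property is the case of index one.
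- The proportions $K_{n,r}/K_n$ converge almost surely exactly when the Laplace exponent is regularly varying at infinity.

Section 2 recalls the model, and Section 3 gives two exact formulas for its cluster sizes. The main theorems are stated in Section 4 and applied to multigraphs in Section 5. Section 6 discusses related work. The theorems are proved in Appendix A, using lemmas proved in Appendix B.

## 2. Background material

### 2.1. Completely random measures

Let $W=\sum_j\omega_j\delta_{\vartheta_j}$, where the *atoms* $(\omega_j,\vartheta_j)$ form a Poisson process on $(0,\infty)\times\mathbb R_+$ with mean measure $\rho(d\omega)\alpha(d\theta)$. Throughout, $\rho\ne0$ and $\int\min(1,\omega)\rho(d\omega)<\infty$. The measure $\alpha$ is non-atomic and locally finite, with infinite total mass. Put
$$\bar W(t)=W([0,t]),\qquad \bar\alpha(t)=\alpha([0,t]),\qquad \bar\rho(x)=\rho((x,\infty)),$$
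$$R(x)=\int\min(\omega,x)\rho(d\omega),\qquad \kappa=R(\infty)=\int\omega\rho(d\omega)\in(0,\infty].$$
The Laplace exponent $\psi$ and its components are
$$\psi(u)=\int(1-e^{-u\omega})\rho(d\omega),\qquad \psi_r(u)=\int\frac{(u\omega)^r}{r!}e^{-u\omega}\rho(d\omega),\qquad \psi_{\ge r}=\sum_{i\ge r}\psi_i .$$
Thus $\psi=\psi_{\ge1}$, and differentiation gives
$$\psi_r(u)=(-1)^{r-1}u^r\psi^{(r)}(u)/r!,\qquad \psi_{\ge r}'(u)=r\psi_r(u)/u.\tag{2.1}$$
For $p>0$ let
$$\Psi(t,p)=\int_0^t\psi(p(t-\theta))\,\alpha(d\theta).$$
Define $\Psi_r$ and $\Psi_{\ge r}$ in the same way from $\psi_r$ and $\psi_{\ge r}$. We omit $p$ when $p=1$.

### 2.2. The non-exchangeable random partition

Given $W$, the atoms emit *items* independently. Atom $j$ does so at the times of a Poisson process of rate $\omega_j$ on $[\vartheta_j,\infty)$. Number the items by their arrival times $\tau_1<\tau_2<\cdots$, and put two items in the same cluster if they come from the same atom. This is the partition of [8]. We write $\omega_j^*$ for the weight of the $j$th cluster to appear.

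At time $t$, let $N(t)$ be the number of items and $M(t)$ the largest cluster size. Let $K(t)$, $K_r(t)$ and $K_{\ge r}(t)$ count all clusters, those of size $r$, and those of size at least $r$. Given $W$, the process $N$ is Poisson with mean function
$$\Lambda(t)=\sum_j\omega_j(t-\vartheta_j)_+=\int_0^t\bar W(u)\,du .$$
The marking, mapping and thinning theorems [17] give three facts.

- **(P1)** For fixed $t$, the $K_r(t)$ are independent Poisson variables with means $\Psi_r(t)$.
- **(P2)** $K_{\ge r}$ is a Poisson process with mean function $\Psi_{\ge r}$, since it counts the times at which atoms emit their $r$th item.
- **(P3)** Keeping each item independently with probability $p$ gives the model with weights $p\omega_j$. In particular $\mathbb E(1-p)^{N(t)}=e^{-\Psi(t,p)}$.

We also use the Mecke formula [17, Theorem 4.1]. For a Poisson process $\eta$ with mean measure $\nu$ and a function $f\ge0$, it states that $\mathbb E\sum_{x\in\eta}f(x,\eta-\delta_x)=\int\mathbb Ef(x,\eta)\nu(dx)$.

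### 2.3. Exchangeable random partitions

A partition of $k$ items has *shape* $\mathbf l=(l_1,\dots,l_k)$ if it has $l_r$ clusters of size $r$. Put $|\mathbf l|=\sum_r l_r$ and
$$q_r(\beta)=\frac{\beta}{r!}\prod_{i=1}^{r-1}(i-\beta).$$
For $0<\beta<1$, the Chinese restaurant process with parameters $(\beta,0)$ has shape $\mathbf l$ with probability
$$E_\beta(\mathbf l)=\frac{k\,(|\mathbf l|-1)!}{\beta}\prod_{r=1}^k\frac{q_r(\beta)^{l_r}}{l_r!}.$$
Its ranked limiting frequencies have the Poisson–Dirichlet law $\mathrm{PD}(\beta,0)$ [20, Chapter 3]. We let $\mathrm{PD}(0,0)$ and $\mathrm{PD}(1,0)$ be the point masses at $(1,0,0,\dots)$ and $(0,0,\dots)$.

Let $P_n$ be the sequence $(m_{n,j}/n)_j$, ranked in decreasing order and completed by zeros. Such sequences carry the product topology, and $\Rightarrow$ denotes convergence in distribution. Let $\pi_n(\mathbf l)$ be the probability that $\Pi_n$, restricted to a uniformly chosen set of $k$ items, has shape $\mathbf l$. By Kingman's continuity theorem ([16]; [20, Section 2.2]), if $\pi_n(\mathbf l)\to E_\beta(\mathbf l)$ for all shapes, then $P_n\Rightarrow\mathrm{PD}(\beta,0)$.

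## 3. Distribution of the cluster sizes

The shape of $\Pi_k$ has an explicit distribution, although no closed form is given in [8] for the law of $\Pi_k$ itself. Keep each item independently with probability $p\in(0,1]$, and let $f_{\mathbf l}(p)$ be the probability that the first $k$ kept items have shape $\mathbf l$.

**Proposition 1.** *For all $\alpha$ and $\rho$,*
$$f_{\mathbf l}(p)=\sum_{r:\,l_r\ge1}\int_0^\infty e^{-\Psi(t,p)}\prod_{i=1}^k\frac{\Psi_i(t,p)^{l_i-\delta_{ir}}}{(l_i-\delta_{ir})!}\;d_t\Psi_{\ge r}(t,p),\tag{3.1}$$
*where $\delta_{ir}$ is the Kronecker symbol. The variable $t$ is the arrival time of the $k$th kept item.*

*Proof.* By (P3) we may take $p=1$. The event occurs if and only if some atom emits its $r$th item, for some $r$, at a time $t$ when the other atoms form exactly $l_i-\delta_{ir}$ clusters of size $i$ for each $i\le k$, and no larger cluster. The atom and $r$ are then unique. Apply the Mecke formula and (P1). ∎

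**Corollary 2 (Stable process).** *If $\psi(u)=Cu^\beta$ with $0<\beta<1$, then for every $k$ and every $\alpha$ the shape of $\Pi_k$ has law $E_\beta$.*

*Proof.* By (2.1), $\Psi_i=q_i(\beta)\Psi$ and $d\Psi_{\ge r}=(rq_r(\beta)/\beta)\,d\Psi$. Substitute $z=\Psi(t)$ in (3.1). The $r$th term becomes $(rl_r/k)E_\beta(\mathbf l)$, and $\sum_r rl_r=k$. ∎

The next result links the first items of the thinned partition to a uniform sample from a large partition.

**Proposition 3.** *For $c\ge0$, we have $\pi_n(\mathbf l)\to c$ as $n\to\infty$ if and only if $f_{\mathbf l}(p)\to c$ as $p\to0$.*

*Proof.* Let $d_n$ be the expected number of $k$-subsets of $\mathbb N$ that have largest element $n$ and induce the shape $\mathbf l$. A given $k$-subset with largest element $n$ consists of the first $k$ kept items with probability $p^k(1-p)^{n-k}$. Hence
$$f_{\mathbf l}(p)=p^k\sum_{n\ge k}d_n(1-p)^{n-k},\qquad \pi_n(\mathbf l)=\binom nk^{-1}\sum_{i\le n}d_i .$$
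The claim is now Karamata's theorem, recalled as (B1) in Appendix B. ∎

Let $c_n$ be the probability that two distinct, uniformly chosen items of $\Pi_n$ lie in the same cluster. Taking the shape with two singletons gives
$$c_n\to1-\beta\quad\Longleftrightarrow\quad\int_0^\infty\Psi_1(t,p)\,e^{-\Psi(t,p)}\,d_t\Psi(t,p)\to\beta\ \text{ as }p\to0.\tag{3.2}$$

## 4. Asymptotic properties

We use the following conditions, where $\sigma,\beta\in[0,1]$. No other indices are possible for $\psi$, which is increasing and concave.

- **(R)** $\bar\alpha$ is regularly varying at infinity with index $\xi>0$.
- **(S$_\sigma$)** $\psi$ is regularly varying at infinity with index $\sigma$.
- **(T$_\beta$)** $\psi$ is regularly varying at zero with index $\beta$.

Condition (R) is (A3) without the assumptions on the density. The other two conditions can be read on $\rho$ through Karamata's Tauberian theorem [4, Section 1.7]. Condition (S$_\sigma$) follows from (A2) and is equivalent to it when $\sigma<1$. Condition (T$_\beta$) says that $R$ is regularly varying at infinity with index $1-\beta$. In particular $\kappa<\infty$ implies (T$_1$).

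Under (R), put
$$B_\gamma=\int_0^1(1-u)^\gamma\,\xi u^{\xi-1}du=\frac{\Gamma(1+\gamma)\Gamma(1+\xi)}{\Gamma(1+\gamma+\xi)} .$$
All normalizing sequences below are positive and deterministic.

### 4.1. Almost sure growth rates

When $\kappa<\infty$, define $t_n$ by $\kappa\int_0^{t_n}\bar\alpha(u)du=n$. Under (R), this sequence is regularly varying with index $1/(1+\xi)$.

**Theorem 4.** *Assume (R). The following are equivalent.*

*(a) $\kappa<\infty$.*

*(b) $M_n/n\to0$ almost surely.*

*(c) For some $(a_n)$, the ratio $m_{n,1}/a_n$ converges almost surely to a random variable in $(0,\infty)$.*

*(d) For some $(b_n)$, $K_n\sim b_n$ almost surely.*

*If these hold, then almost surely $m_{n,j}\sim\omega_j^*t_n$ for every $j$, and $K_n\sim\Psi(t_n)$. If they fail, then $\limsup_n M_n/n=1$ almost surely.*

*Without (R), condition (a) still implies (b) and $m_{n,j}\sim\omega_j^*t_n$.*

### 4.2. Limit laws

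For $0<\beta<1$, let $Z_\beta=S_\beta^{-\beta}$, where $\mathbb Ee^{-\lambda S_\beta}=e^{-\lambda^\beta}$. This is a Mittag-Leffler variable. Let $Z_0$ be standard exponential and $Z_1=1$. Under (R) and (T$_\beta$), define $s_n$ by
$$B_\beta\,\bar\alpha(s_n)\,\psi(s_n/n)=1 .$$

**Theorem 5.** *Assume (R). The following are equivalent.*

*(a) (T$_\beta$) holds for some $\beta\in[0,1]$.*

*(b) The ranked frequencies $P_n$ converge in distribution.*

*(c) The sequence $c_n$ converges.*

*(d) For some $(a_n)$, the ratio $m_{n,1}/a_n$ converges in distribution to a random variable in $(0,\infty)$.*

*If these hold, then*
$$c_n\to1-\beta,\qquad P_n\Rightarrow\mathrm{PD}(\beta,0).\tag{4.1}$$
*Moreover $s_n$ is regularly varying with index $\beta/(\beta+\xi)$, and*
$$\big(m_{n,j}/s_n\big)_{j\ge1}\Rightarrow\big(\omega_j^*Z_\beta^{1/(\beta+\xi)}\big)_{j\ge1},\tag{4.2}$$
*where $Z_\beta$ is independent of $(\omega^*_j)_{j\ge1}$.*

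*Under (S$_\sigma$), conditions (a)–(d) are also equivalent to the following.*

*(e) For some $(b_n)$, the ratio $K_n/b_n$ converges in distribution to a random variable in $(0,\infty)$.*

*In that case, jointly with (4.2),*
$$K_n/\Psi(s_n)\Rightarrow Z_\beta^{(\sigma+\xi)/(\beta+\xi)}.\tag{4.3}$$

*Without (R), condition (T$_\beta$) still implies (4.1).*

The growth exponents are therefore $\beta/(\beta+\xi)$ for a fixed cluster and $\beta(\sigma+\xi)/(\beta+\xi)$ for $K_n$. Those of [8] correspond to $\beta=1$.

We have
$$\Big(\frac{M_n}n\Big)^2\le\sum_j\Big(\frac{m_{n,j}}n\Big)^2\le\frac{M_n}n,\qquad \mathbb E\sum_j\Big(\frac{m_{n,j}}n\Big)^2=c_n+O(1/n).\tag{4.4}$$
So the microclustering property is equivalent to $c_n\to0$, and Theorem 5 gives the following criterion.

**Corollary 6 (Microclustering property).** *Under (R), $M_n/n\to0$ in probability if and only if $R$ is slowly varying at infinity.*

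By Lemma 11, $m_{n,j}/n\to0$ almost surely for each fixed $j$, whatever $\rho$ is. The three notions of sublinear growth are thus distinct in this model. For the stable process, every fixed cluster is sublinear but the microclustering property fails. If $\bar\rho(x)\sim1/x$ at infinity, the property holds but $\limsup M_n/n=1$ almost surely.

### 4.3. Small clusters and the largest cluster

**Theorem 7 (Power law).** *Assume (R). The ratio $K_{n,1}/K_n$ converges with positive probability if and only if (S$_\sigma$) holds for some $\sigma\in[0,1]$. In that case $\Psi(t)\sim B_\sigma\bar\alpha(t)\psi(t)$ as $t\to\infty$, and almost surely*
$$K_{n,r}/K_n\to q_r(\sigma),\qquad r\ge1 .$$

Theorems 4 and 7 contain the asymptotic statements of [8, Corollaries 4 and 6]. The next result shows that the largest cluster can outgrow every fixed cluster, even under (A1).

**Proposition 8.** *Assume (R) and $\kappa<\infty$. Suppose that $\bar\rho>0$ and that, for some $\gamma\in[1,\infty]$ and all $y>1$, we have $\bar\rho(yx)/\bar\rho(x)\to y^{-\gamma}$ as $x\to\infty$. Put $w_n=\inf\{w>0:\bar\alpha(t_n)\bar\rho(w)\le1\}$. If $\gamma<\infty$, then*
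$$\Pr(M_n<y\,t_nw_n)\to\exp(-B_\gamma y^{-\gamma}),\qquad y>0 .$$
*If $\gamma=\infty$, then $M_n/(t_nw_n)\to1$ in probability.*

**Example 9.** Take $\bar\alpha(t)=t^\xi$ and the generalized gamma measure $\rho(d\omega)=\omega^{-1-\sigma}e^{-\zeta\omega}d\omega/\Gamma(1-\sigma)$, with $0<\sigma<1$.

If $\zeta>0$, then $t_n=\{(1+\xi)\zeta^{1-\sigma}n\}^{1/(1+\xi)}$ and $w_n\sim\zeta^{-1}\log\bar\alpha(t_n)$. Hence
$$\frac{M_n}{t_n\log n}\to\frac{\xi}{\zeta(1+\xi)}\quad\text{in probability.}$$

If $\zeta=0$, then $\beta=\sigma$ and $s_n=(\sigma n^\sigma/B_\sigma)^{1/(\sigma+\xi)}$. A fixed cluster has order $n^{\sigma/(\sigma+\xi)}$, while the largest has order $n$. Equation (4.3) reads $K_n/n^\sigma\Rightarrow Z_\sigma$, in agreement with Corollary 2.

## 5. Random partitions and random multigraphs

As in [8, Section 5], take the clusters as vertices and let the $i$th edge join the clusters of items $2i-1$ and $2i$. The multigraph with $n$ edges has degrees $m_{2n,j}$. Since $0\le M_{n+1}-M_n\le1$, Section 4 gives the following.

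**Corollary 10.** *Assume (R). The maximal degree is $o(n)$ almost surely if and only if $\kappa<\infty$. It is $o(n)$ in probability if and only if $R$ is slowly varying at infinity. Under (T$_\beta$), the ranked degrees divided by $2n$ converge in distribution to $\mathrm{PD}(\beta,0)$. Under (S$_\sigma$), the proportion of vertices of degree $r$ tends to $q_r(\sigma)$ almost surely.*

## 6. Discussion

The closest work is [8], from which we take the model and the Poisson description of the cluster counts. That description adapts the approach of Karlin [12] and of Gnedin, Hansen and Pitman [11] to occupancy problems. Schweinsberg [24] proves converse results on small clusters for exchangeable partitions.

Other constructions obtain microclustering by giving up consistency in $n$. Examples are those of Miller et al. [18], Betancourt, Zanella and Steorts [3], and Beraha and Favaro [1]. Bercu, Favaro and Laulin [2] study the largest cluster of the Ewens–Pitman partition. These results concern different models.

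Our criteria have classical counterparts for sums of independent, identically distributed positive variables. Darling [6], Kesten [13] and O'Brien [19] compare the largest term with the sum, and Kevei and Mason [15] treat subordinators. Chow and Robbins [5] rule out an almost sure normalization when the mean is infinite. The integral in Lemma 15 is that of Erickson [9].

The idea of recovering regular variation from an expected sum of squared frequencies appears in Fuchs, Joffe and Teugels [10] and in Kevei and Mason [14]. Lemma 14 is an analogue of the converse Darling–Kac theorem [7]. Corollary 2 parallels the identity of Pitman and Yor [21] between stable interval partitions at fixed and at inverse local times.

These theorems do not apply directly here. Each weight is multiplied by the age of its atom, so $N$ is not a Lévy process, and the partition is observed at a time $\tau_n$ that depends on the weights. Proposition 3 and Lemma 14 address these two points. Our necessity statements all use (R), and we do not give criteria for irregular base measures.

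## Appendix A. Proofs of the main theorems

We use the notation and lemmas of Appendix B, which does not depend on this appendix.

### Proof of Theorem 7

Assume (S$_\sigma$). Apply Lemma 12(ii) with $\epsilon_k=v_k\to\infty$ and $s=\lambda=1$. Here $\phi(u)=u^\sigma$ and $\phi_r=q_r(\sigma)\phi$. So $\Psi(t)\sim B_\sigma\bar\alpha(t)\psi(t)$ and $\Psi_r(t)/\Psi(t)\to q_r(\sigma)$. Lemma 11 gives the almost sure limits.

Conversely, suppose that $K_{n,1}/K_n$ converges with positive probability. Then so does $K_1(t)/K(t)$. By Lemma 11, the deterministic ratio $\Psi_1(t)/\Psi(t)$ tends to some $\sigma\in[0,1]$.

Let $\phi$ be any limit in Lemma 12(i) along a sequence $\epsilon_k\to\infty$. Part (ii) with $v_k=\epsilon_k$ gives $\tilde\phi_1=\sigma\tilde\phi$, so $\phi(u)=u^\sigma$ by part (iii). All subsequential limits agree, which proves (S$_\sigma$). ∎

### Proof of Theorem 5

**Step 1: (T$_\beta$) implies (4.1), without (R).** By Lemma 12(i), $\psi_r(u)/\psi(u)\to q_r(\beta)$ as $u\to0$. If $\beta>0$, then (2.1) also gives $\psi'_{\ge r}(u)/\psi'(u)\to rq_r(\beta)/\beta$.

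Fix $k$ and $\eta>0$. Choose $\delta>0$ so that these ratios are within $\eta$ of their limits for $u\le\delta$ and $r\le k$. By Fubini's theorem, $d_t\Psi_{\ge r}(t,p)$ has density $\int_0^tp\,\psi'_{\ge r}(p(t-\theta))\alpha(d\theta)$. Hence, on $t\le\delta/p$,
$$|\Psi_r-q_r(\beta)\Psi|\le\eta\Psi,\qquad\text{and, if }\beta>0,\qquad\Big|\frac{d\Psi_{\ge r}}{d\Psi}-\frac{rq_r(\beta)}\beta\Big|\le\eta .$$

Next, $z_p:=\Psi(\delta/p,p)\ge\bar\alpha(\delta/(2p))\psi(\delta/2)\to\infty$ as $p\to0$. The part of (3.1) with $t>\delta/p$ is at most the probability that fewer than $k$ items are kept by time $\delta/p$. This is at most $\Pr(\mathrm{Poisson}(z_p)<k)$, which tends to zero.

On $t\le\delta/p$, substitute $z=\Psi(t,p)$, then let $p\to0$ and $\eta\to0$. For every $\beta\in[0,1]$, the integral in (3.2) tends to $\beta\int_0^\infty ze^{-z}dz=\beta$. So $c_n\to1-\beta$.

For $\beta\in\{0,1\}$, (4.4) now gives $M_n/n\to1-\beta$ in probability, which proves (4.1). For $0<\beta<1$, the same substitution and the computation in Corollary 2 give $f_{\mathbf l}(p)\to E_\beta(\mathbf l)$ for every shape. Proposition 3 and Kingman's continuity theorem prove (4.1).

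**Step 2: (b) implies (c).** A ranked frequency sequence satisfies $x_i\le1/i$. So $x\mapsto\sum_i x_i^2$ is bounded and continuous on such sequences. Apply (4.4).

**Step 3: (c) implies (a).** Write $\lim c_n=1-\beta$. Let $\epsilon_k\to0$ be any sequence along which $\psi(\epsilon_k\,\cdot)/\psi(\epsilon_k)$ has a limit $\phi$. Fix $\mu>0$, choose $v_k$ with $\bar\alpha(v_k)\psi(\epsilon_k)=\mu$, and put $p_k=\epsilon_k/v_k$. Then $v_k\to\infty$ and $p_k\to0$.

Set $\Phi(s)=s^\xi\tilde\phi(s)$ and $\Phi_1(s)=s^\xi\tilde\phi_1(s)$. Lemma 12(ii) gives
$$U_k(s):=\Psi(sv_k,p_k)\to\mu\Phi(s),\qquad U_{k,1}(s):=\Psi_1(sv_k,p_k)\to\mu\Phi_1(s).$$
The functions $U_k$ and $U_k-U_{k,1}=\Psi_{\ge2}(\,\cdot\,v_k,p_k)$ are nondecreasing and have continuous limits. Both convergences are therefore locally uniform on $[0,\infty)$, and $dU_k\to\mu\,d\Phi$ weakly on compact intervals. The tails satisfy
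$$\int_s^\infty U_{k,1}e^{-U_k}dU_k\le\int_{U_k(s)}^\infty ze^{-z}dz,$$
and $\Phi(\infty)=\infty$. We may thus pass to the limit in (3.2):
$$\mu^2\int_0^\infty\Phi_1(s)e^{-\mu\Phi(s)}d\Phi(s)=\beta\qquad\text{for every }\mu>0 .$$

The functions $\Phi$ and $\Phi_1$ do not depend on $\mu$, and $\Phi$ is a continuous increasing bijection of $[0,\infty)$. So the continuous function $g=\Phi_1\circ\Phi^{-1}$, which satisfies $0\le g(z)\le z$, has Laplace transform $\beta/\mu^2$. Hence $g(z)=\beta z$, that is, $\tilde\phi_1=\beta\tilde\phi$.

Lemma 12(iii) gives $\phi(u)=u^\beta$. All subsequential limits agree, so (T$_\beta$) holds.

**Step 4: (a) implies (4.2) and (4.3).** The function $s\mapsto\bar\alpha(s)\psi(s/n)$ is continuous, unbounded and strictly increasing where positive. So $s_n$ is well defined. It increases to infinity, and therefore $s_n/n\to0$.

The pairs $(\epsilon_n,v_n)=(s_n/n,s_n)$ form a scaling sequence with $\mu=1/B_\beta$, $x_n=n$ and $\mu\tilde\phi(\lambda)=\lambda^\beta$. The subordinator in Lemma 13 is stable if $0<\beta<1$. It is a unit drift if $\beta=1$, and pure killing at rate one if $\beta=0$. In each case
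$$T_x\overset d=(x^\beta Z_\beta)^{1/(\beta+\xi)} .$$
Thus $\tau_n/s_n\Rightarrow Z_\beta^{1/(\beta+\xi)}$, jointly with $(\omega_j^*)_j$ and with a limit independent of it. Comparing the limits of $\tau_{\lceil xn\rceil}/s_n$ and $\tau_{\lceil xn\rceil}/s_{\lceil xn\rceil}$ by (B2), and using the monotonicity of $s_n$, we get
$$s_{n'}/s_n\to x^{\beta/(\beta+\xi)}\qquad\text{whenever }n\to\infty\text{ and }n'/n\to x>0.\tag{A.1}$$

Lemma 11 now gives (4.2), and hence (d). Under (S$_\sigma$), Theorem 7 shows that $\Psi$ is regularly varying with index $\sigma+\xi$. So $K_n\sim\Psi(\tau_n)$ gives (4.3), and hence (e).

**Step 5: (d) or (e) implies (a).** Under (d), use $m_{n,1}\sim\omega_1^*\tau_n$ and Lemma 14 with $V=\omega_1^*$.

Under (e) and (S$_\sigma$), we have $b_n\to\infty$, and $\Psi^{-1}$ is regularly varying with index $1/(\sigma+\xi)$. Since $K_n\sim\Psi(\tau_n)$, the ratio $\tau_n/\Psi^{-1}(b_n)$ has a limit law on $(0,\infty)$. Apply Lemma 14 with $V=1$. ∎

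### Proof of Theorem 4

**The case $\kappa<\infty$.** We can write $\bar W(t)=S(\bar\alpha(t))$ for a subordinator $S$ with $\mathbb ES(1)=\kappa$. The strong law gives $\bar W(t)\sim\kappa\bar\alpha(t)$. By Lemma 11, almost surely,
$$N(t)\sim\kappa\int_0^t\bar\alpha(u)du.\tag{A.2}$$
The right side is convex and vanishes at zero, so $\tau_n\sim t_n$. Hence $m_{n,j}\sim\omega_j^*t_n$. Under (R), Lemma 12(iv) also gives $K_n\sim\Psi(\tau_n)\sim\Psi(t_n)$.

To prove (b), give each atom one of $k$ colours, independently and uniformly. Each colour class is the same model with Lévy measure $\rho/k$. By (A.2), the fraction of items of each colour tends to $1/k$ almost surely. Every cluster has a single colour, so $\limsup M_n/n\le1/k$ almost surely, for every $k$.

**The case $\kappa=\infty$.** Let $(y_k,\theta_k)$ be the atoms of Lemma 15. For fixed $u>1$ and $k\ge u$, the other atoms contribute at most $u\theta_ky_k/k$ to $\Lambda(u\theta_k)$. So, almost surely,
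$$N(u\theta_k)\sim\Lambda(u\theta_k)\sim(u-1)\theta_ky_k\to\infty.\tag{A.3}$$
Given $W$, the number of items emitted by $(y_k,\theta_k)$ up to time $2\theta_k$ is Poisson with mean $\theta_ky_k$. Its ratio to $N(2\theta_k)$ tends to one in conditional probability, and hence almost surely along a subsequence. Thus $\limsup M_n/n=1$ almost surely, and (b) fails.

Suppose that (c) or (d) holds. By Lemmas 11 and 12(iv), there is a sequence $(a_n')$ such that $\tau_n/a'_n$ converges almost surely in $(0,\infty)$. Lemma 14 gives (T$_\beta$) for some $\beta$. By Step 4 above and (B2), $a_n'/s_n$ converges in $(0,\infty)$. So $\tau_n/s_n$ converges almost surely in $(0,\infty)$.

Since $\tau_{N(t)}\le t<\tau_{N(t)+1}$ and $s_{n+1}\sim s_n$, the ratio $t/s_{N(t)}$ has the same limit. By (A.3),
$$\frac{N(3\theta_k)}{N(2\theta_k)}\to2,\qquad\frac{N(5\theta_k)}{N(3\theta_k)}\to2 .$$
Equation (A.1) then gives $3/2=2^{\beta/(\beta+\xi)}=5/3$, a contradiction. ∎

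### Proof of Proposition 8

We have $w_n\to\infty$ and $\bar\rho(w_n)\le1/\bar\alpha(t_n)<\bar\rho(cw_n)$ for $0<c<1$ and large $n$. Hence $\bar\alpha(t_n)\bar\rho(zw_n)\to z^{-\gamma}$ for $z>0$, excluding $z=1$ when $\gamma=\infty$.

Fix $s,y>0$, with $s\ne y$ if $\gamma=\infty$. Let $r_n=\lceil yt_nw_n\rceil$, and let $\Gamma_r$ denote a Gamma$(r,1)$ variable. Since $\psi_{\ge r}(u)=\mathbb E\bar\rho(\Gamma_r/u)$,
$$\Psi_{\ge r_n}(st_n)=\mathbb E\,g_n\Big(\frac{\Gamma_{r_n}}{t_nw_n}\Big),\qquad g_n(z)=\int_0^{st_n}\bar\rho\Big(\frac{zw_n}{s-\theta/t_n}\Big)\alpha(d\theta).$$
The integrand is monotone in $\theta$, and $\bar\alpha(ut_n)/\bar\alpha(t_n)\to u^\xi$. So for $\gamma<\infty$ we have $g_n(z)\to g(z)=B_\gamma s^{\xi+\gamma}z^{-\gamma}$. For $\gamma=\infty$, the limit $g(z)$ is $0$ if $z>s$ and $\infty$ if $z<s$.

Fix $0<c<1$. Since $\bar\rho(x)\le\kappa/x$, the event $\{\Gamma_{r_n}<cr_n\}$ contributes to the expectation at most
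$$\kappa st_n\bar\alpha(st_n)\,\frac{\Pr(\Gamma_{r_n-1}<cr_n)}{r_n-1}.$$
This tends to zero, because the probability is exponentially small in $r_n$ and $r_n/t_n\to\infty$. Each $g_n$ is nonincreasing, and $\Gamma_{r_n}/(t_nw_n)\to y$ in probability. Therefore
$$(1-o(1))\,g_n(y/c)\le\Psi_{\ge r_n}(st_n)\le g_n(cy)+o(1).$$
Letting $c\to1$ and using (P2), we obtain $\Pr(M(st_n)<r_n)\to e^{-g(y)}$.

Finally, $M$ is nondecreasing and $\tau_n\sim t_n$ almost surely. Let $s\to1$ from both sides. ∎

## Appendix B. Background on regular variation and technical lemmas

We use five standard results.

- **(B1)** If $d_n\ge0$, $c\ge0$ and $k\in\mathbb N$, then $(1-z)^k\sum_n d_nz^n\to c$ as $z\uparrow1$ if and only if $k!\,n^{-k}\sum_{i\le n}d_i\to c$ [4, Corollary 1.7.3].
- **(B2)** If $X_n\Rightarrow X$ and $X_n/a_n\Rightarrow X'$, with both limits in $(0,\infty)$, then $a_n\to a\in(0,\infty)$ and $X\overset d=aX'$. Indeed, tightness bounds $\log a_n$, and no law on $\mathbb R$ is invariant under a nonzero shift.
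- **(B3)** Let $F>0$ be measurable. If $F(\lambda z)/F(z)$ has a limit in $(0,\infty)$ as $z\to0$ for all $\lambda\ge1$, then $F$ is regularly varying at zero [4, Theorem 1.4.1].
- **(B4)** Bernstein functions are the Laplace exponents of subordinators, possibly killed by a jump to $+\infty$. If a sequence of them has a finite pointwise limit on $(0,\infty)$, the limit is a Bernstein function. The functions and all their derivatives then converge locally uniformly [23, Chapters 3 and 5].
- **(B5)** For such a subordinator $Y$, let $H(y)$ be the killing rate plus the Lévy measure of $(y,\infty)$. Then $z^{-1}\Pr(Y(z)\ge y)\to H(y)$ as $z\to0$, at each continuity point $y>0$ of $H$ [22, Corollary 8.9].

**Lemma 11.** *For all $\alpha$ and $\rho$, almost surely,*
$$N(t)\sim\Lambda(t),\qquad K(t)\sim\Psi(t),\qquad K_r(t)=\Psi_r(t)+o(\Psi(t)).$$
*Moreover $K_n\sim\Psi(\tau_n)$ and $m_{n,j}\sim\omega_j^*\tau_n=o(n)$ for every $j$.*

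*Proof.* Since $\alpha$ has infinite mass, $\bar W(t)\to\infty$ and so $\Lambda(t)/t\to\infty$. Also $\Psi_{\ge r}(t)\ge\bar\alpha(t-1)\psi_{\ge r}(1)\to\infty$. Apply the strong law for Poisson processes to each $K_{\ge r}$ and, given $W$, to $N$ and to the process of each atom. Then use $K_r=K_{\ge r}-K_{\ge r+1}$ and $N(\tau_n)=n$. ∎

Under (R), define
$$\tilde f(s)=\int_0^1f(s(1-u))\,\xi u^{\xi-1}du .$$

**Lemma 12.** *Let $(\epsilon_k)$ be a positive sequence.*

*(i) Along a subsequence, $\psi(\epsilon_k\,\cdot)/\psi(\epsilon_k)$ converges to a Bernstein function $\phi$ with $\phi(1)=1$. Whenever this convergence holds, locally uniformly on $(0,\infty)$,*
$$\psi_r(\epsilon_ku)/\psi(\epsilon_k)\to\phi_r(u):=(-1)^{r-1}u^r\phi^{(r)}(u)/r! .$$

*In the remaining parts, assume (R).*

*(ii) If the convergence in (i) holds and $v_k\to\infty$, then for $s,\lambda>0$,*
$$\frac{\Psi(sv_k,\lambda\epsilon_k/v_k)}{\bar\alpha(v_k)\psi(\epsilon_k)}\to s^\xi\tilde\phi(\lambda s).$$
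*The same holds with $\Psi_r$ and $\phi_r$ in place of $\Psi$ and $\phi$.*

*(iii) If $\tilde\phi_1=\beta\tilde\phi$, or if $\tilde\phi(s)=Cs^\beta$, with $\beta\in[0,1]$, then $\phi(u)=u^\beta$.*

*(iv) If $v_k,v_k'\to\infty$, then $\Psi(v'_k)\sim\Psi(v_k)$ if and only if $v'_k\sim v_k$.*

*Proof.* (i) The rescaled functions are increasing and concave, and lie between $\min(1,u)$ and $\max(1,u)$. Use Helly's selection theorem, (B4) and (2.1).

(ii) The ratio equals
$$\int_0^s\frac{\psi(\epsilon_k\lambda(s-u))}{\psi(\epsilon_k)}\,\alpha_k(du),\qquad\text{where }\alpha_k([0,u])=\frac{\bar\alpha(uv_k)}{\bar\alpha(v_k)}\to u^\xi .$$
The integrands are bounded by $\max(1,\lambda s)$ and converge uniformly on compact subsets of $[0,s)$. The limit measure has no atoms, so the integrals converge. The same argument applies to $\psi_r\le\psi$.

(iii) Let $f$ be continuous on $(0,\infty)$ with $|f(u)|\le C(1+u)$. The Laplace transform of $s^\xi\tilde f(s)$ at $z$ is $\Gamma(1+\xi)z^{-\xi}$ times that of $f$. So $f\mapsto\tilde f$ is injective on such functions. The first hypothesis therefore gives $u\phi'(u)=\beta\phi(u)$, and the second gives $\phi(u)=Cu^\beta/B_\beta$. Conclude with $\phi(1)=1$.

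(iv) Take $\epsilon_k=v_k$ in (i) and (ii). Every subsequence has a further subsequence along which $\Psi(sv_k)/\Psi(v_k)\to s^\xi\tilde\phi(s)/\tilde\phi(1)$. This limit is continuous, strictly increasing and equal to one at $s=1$. The claim follows because $\Psi$ is monotone. ∎

Call $(\epsilon_k,v_k)$ a *scaling sequence* if
$$\epsilon_k\to0,\qquad\psi(\epsilon_k\,\cdot)/\psi(\epsilon_k)\to\phi,\qquad\bar\alpha(v_k)\psi(\epsilon_k)=\mu$$
for some $\phi$ and some constant $\mu>0$. Then $v_k\to\infty$, and we put $x_k=v_k/\epsilon_k$.

The function $\mu\tilde\phi$ is a mixture of Bernstein functions, so it is the exponent of a possibly killed subordinator $Y$. Let $d$ be the drift of $Y$, and define $H$ as in (B5). The Lévy measure of $Y$ is absolutely continuous, because $\tilde\phi$ multiplies each jump of $\phi$ by an independent factor that has a density. Hence $H$ is continuous, and the law of $Y(z)$ has no finite atom other than possibly $d\cdot z$.

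**Lemma 13.** *Assume (R), and fix a scaling sequence and $x>0$. Then*
$$G_x(s)=\Pr\big(Y(s^\xi)\ge x/s\big),\qquad s>0,$$
*is the distribution function of a variable $T_x\in(0,\infty)$, and $\log T_x$ has a finite moment generating function near zero. For every random variable or sequence $V$ determined by the model,*
$$\big(V,\ \tau_{\lceil xx_k\rceil}/v_k\big)\Rightarrow(V,T_x),$$
*with $T_x$ independent of $V$.*

*Proof.* The function $G_x$ is nondecreasing. It is continuous except possibly at the point where $d\cdot s^{1+\xi}=x$, and there it equals one. Markov's inequality gives
$$G_x(s)\le2\mu s^\xi\tilde\phi(s/x),\qquad1-G_x(s)\le\exp\{1-\mu s^\xi\tilde\phi(s/x)\}.$$
This proves the first two claims.

By concavity, $\Psi(t,p)/\Psi(t,p')$ lies between $1$ and $p/p'$. So (P3) and Lemma 12(ii) give, for $\lambda>0$,
$$\mathbb Ee^{-\lambda N(sv_k)/x_k}=\exp\{-\Psi(sv_k,1-e^{-\lambda/x_k})\}\to\exp\{-\mu s^\xi\tilde\phi(\lambda s)\}.$$
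Hence $N(sv_k)/x_k\Rightarrow sY(s^\xi)$ in $[0,\infty]$.

Let $\mathcal F_b$ be generated by the atoms with $\vartheta_j\le b$ and their items. Their contribution to $N(sv_k)$ has conditional mean at most $\bar W(b)sv_k=o(x_k)$. The remaining contribution is independent of $\mathcal F_b$. So for $A\in\mathcal F_b$ and all $s$ but at most one,
$$\Pr\big(A\cap\{\tau_{\lceil xx_k\rceil}\le sv_k\}\big)=\Pr\big(A\cap\{N(sv_k)\ge xx_k\}\big)\to\Pr(A)G_x(s).$$
Every event of the model can be approximated in probability by events in $\bigcup_b\mathcal F_b$. The limit therefore holds for all $A$. ∎

**Lemma 14.** *Assume (R). Let $V\in(0,\infty)$ be a random variable determined by the model. If $V\tau_n/a_n\Rightarrow U\in(0,\infty)$, then (T$_\beta$) holds for some $\beta\in[0,1]$.*

*Proof.* Take any scaling sequence with $\mu=1$, and let $x>0$. By Lemma 13 and (B2), $a_{\lceil xx_k\rceil}/v_k\to c(x)\in(0,\infty)$ and $VT_x/c(x)\overset d=U$, with $V$ and $T_x$ independent.

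Near zero, the characteristic function of $\log(T_x/c(x))$ is therefore the ratio of those of $\log U$ and $\log V$. This determines its moments, and by Lemma 13 the moments determine its law. So there is one distribution function $F$ on $(0,\infty)$, common to all $x$ and all these scaling sequences, such that
$$G_x(s)=F(s/c(x)).\tag{B.1}$$

For $\lambda\ge1$, the definition of $G_x$ gives $G_{\lambda x}(s)\le G_x(s)\le G_{\lambda x}(\lambda s)$. Comparing smallest medians yields $c(x)\le c(\lambda x)\le\lambda c(x)$. Thus $h(x)=x/c(x)$ is positive, continuous and nondecreasing.

Put $s=x/y$ in (B.1) and apply (B5). For every $y>0$, as $x\to0$,
$$x^{-\xi}F\big(h(x)/y\big)=x^{-\xi}\Pr\big(Y((x/y)^\xi)\ge y\big)\to y^{-\xi}H(y).\tag{B.2}$$
This forces $h(0+)=0$, since otherwise $F$ would vanish identically.

*Case 1: $H\equiv0$.* Then $Y$ is a pure drift. So $\phi(u)=u$ by Lemma 12(iii), and $F$ is degenerate.

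*Case 2: $H(y_0)>0$ for some $y_0$.* By (B.2), $F>0$ on $(0,\infty)$, so $F$ is not degenerate. As $x\to0$, the quantity $z=h(x)/y_0$ passes through all small positive values. Hence (B.2) gives
$$\frac{F(\lambda z)}{F(z)}\to\lambda^\xi\,\frac{H(y_0/\lambda)}{H(y_0)}\qquad\text{as }z\to0,\text{ for all }\lambda>0 .$$
The limit is positive for $\lambda\ge1$. By (B3), $F$ is regularly varying at zero with some index $\xi+\beta$, and so $H(y)=Cy^{-\beta}$ with $C>0$. Since $H$ is nonincreasing and integrable at zero, $0\le\beta<1$. Therefore
$$\tilde\phi(\lambda)=d\cdot\lambda+C\,\Gamma(1-\beta)\lambda^\beta .$$

Suppose that $d>0$. Since $Y(z)/z\to d$ in probability as $z\to0$, we get $x^{-1/(1+\xi)}T_x\to d^{-1/(1+\xi)}$ in probability as $x\to0$. By (B.1) and (B2), $F$ would be degenerate. Hence $d=0$, and Lemma 12(iii) gives $\phi(u)=u^\beta$.

In both cases $\phi(u)=u^\beta$, where $\beta$ is determined by $F$ and so does not depend on the scaling sequence. By Lemma 12(i) and the continuity of $\bar\alpha$, every sequence $\epsilon_k\to0$ has a subsequence that can be completed to a scaling sequence with $\mu=1$. This proves (T$_\beta$). ∎

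**Lemma 15.** *Assume (R) and $\kappa=\infty$. Almost surely, for every integer $k\ge2$ there is an atom $(y_k,\theta_k)$ with*
$$\theta_k\ge k,\qquad\bar W(k\theta_k)-y_k\le y_k/k .$$

*Proof.* We first show that
$$J=\int_{[1,\infty)}\frac{\omega}{R(\omega)}\rho(d\omega)=\infty .$$
Both $R(x)$ and $x/R(x)$ are nondecreasing, so $\min(\omega,x)/R(x)\le\omega/R(\omega)$ for all $x,\omega>0$. If $J$ were finite, dominated convergence and $R(\infty)=\infty$ would give
$$1\le\frac{R(1)}{R(x)}+\int_{[1,\infty)}\frac{\min(\omega,x)}{R(x)}\rho(d\omega)\to0\qquad\text{as }x\to\infty,$$
which is impossible.

Fix $k$. By (R), there are $b\ge k$ and $C$ such that $\bar\alpha(k\theta)\le C\bar\alpha(\theta)$ for $\theta\ge b$. For $\delta>0$, consider the set
$$\{(\omega,\theta):\ \omega\ge1,\ \theta\ge b,\ \bar\alpha(\theta)\le\delta\omega/R(\omega)\}.$$
Its $\rho\otimes\alpha$-measure is at least $\delta J-\bar\alpha(b)\rho([1,\infty))=\infty$. This measure is $\sigma$-finite and non-atomic, so the set has a subset $D$ of measure exactly $\delta^{-1/2}$.

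Markov's inequality, applied to $\sum_{\vartheta_j\le t}\min(\omega_j,x)$, gives $\Pr(\bar W(t)>x)\le\bar\alpha(t)R(x)/x$. So for $(\omega,\theta)\in D$,
$$\Pr\big(\bar W(k\theta)>\omega/k\big)\le Ck\,\bar\alpha(\theta)R(\omega)/\omega\le Ck\delta .$$
By the Mecke formula, the expected number of atoms $(\omega,\theta)\in D$ with $\bar W(k\theta)-\omega>\omega/k$ is at most $Ck\delta^{1/2}$. An atom with the required properties therefore exists with probability at least
$$1-e^{-\delta^{-1/2}}-Ck\delta^{1/2}.$$
Let $\delta\to0$. ∎
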